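# Efficient Planar Pose Estimation from Uncalibrated UWB Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient Ultra-Wideband (UWB) pose estimators rely on surveyed anchors and a calibrated range bias. We prove that a robot can do without both if it carries two identical tags a known distance apart and visits all positions and headings of a sufficiently wide star-shaped room. The two tags' measurements must be independent given the pose, and each must depend only on its own tag's position.

First, in two and three dimensions, the position error of an arbitrary localizer is bounded, up to an isometry, by a constant times its error on the tag separation. The bound needs no further sensor model and has the sharp dependence on room size.

Second, consider the plane with Gaussian noise of level $\sigma\to0$. Let the mean ranges be an unknown, stably invertible, piecewise $\beta$-smooth function of position, with $\beta\ge2$. We construct a two-step estimator trained on $n$ independent unlabeled snapshots. If $n\sigma^{2/\beta}\to\infty$, it agrees to first order, up to the choice of frame, with the maximum likelihood estimator that knows the anchors and the bias. If $n\sigma^{2/\beta}$ stays bounded, no estimator has this property throughout the model class, even with ground-truth labels. Training is a nonconvex problem, and we do not bound its running time.

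## I. INTRODUCTION

### A. Background

Ranges between fixed anchors and tags on a robot determine the robot's pose without drift. Jiang et al. [1] proposed UWB as a stand-alone planar pose sensor. They showed that a closed-form estimate followed by one Gauss-Newton step is asymptotically equivalent to the maximum likelihood (ML) estimate.

That guarantee applies to a calibrated system. The anchor coordinates are given, and the bias is fitted beforehand as a linear function of the true distance. In the dynamic experiments of [1], the main loss of accuracy is attributed to a bias that varies with position and orientation, because of obstruction and reflection.

A sensor that stands alone would have to calibrate itself. With one tag and an unknown position-dependent bias this is impossible, since a warped room with a suitably changed bias produces the same data. A pose sensor, however, has two tags, and their separation is known. We show that this one length removes the ambiguity, and that it is enough for efficient estimation.

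### B. Related Work on Calibration and Rigidity

Work on rigid body localization [1], [2] assumes known anchors. Self-calibration methods estimate the anchors together with parameters such as offsets and range-proportional biases; see the tutorial [3] and the system in [4]. A bar of known length is a classical tool for calibrating parametric camera models [5]. Our unknown is an entire function of position.

Channel charting [6] learns coordinates from unlabeled radio data. The closest methods to ours are nonlinear independent component analysis [7] and the local conformal autoencoder [8]. They recover isometric coordinates from small isotropic bursts of samples, on which a smooth measurement map is nearly linear. We use two noisy samples at a fixed distance, allow the map to jump, and address statistical efficiency.

Beckman and Quarles [9] proved that a map of $\mathbb R^d$ to itself, $d\ge2$, that preserves one distance exactly is an isometry. Finite versions appear in [10]. Friesecke, James and Müller [11] proved that a map whose gradient is close to rotations is close to a rigid motion. Recent nonlocal versions [12], [13] integrate the distortion of a deterministic map against a kernel over a continuum of distances. We need an estimate for one distance, a random map and a capped loss. Our proof combines the spindle construction of [9], [10], self-correction of polynomials [14], and [11].

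### C. Contributions

Under the room, coverage and tag assumptions of Section II, we obtain the following results.

1. In two and three dimensions, a loss computed without labels controls the true error of every measurable localizer (Theorem 1).
2. In the planar small-noise model, every localizer that asymptotically minimizes this loss is efficient (Theorem 2). This leads to an efficient pose estimator that uses neither anchor coordinates nor a bias model beyond piecewise smoothness and invertibility (Theorem 3).
3. In the same model, the sample size that this estimator requires is necessary even with ground truth (Theorem 4).

Section II formulates the problem. Section III develops the estimator, and Section IV analyzes its efficiency. Section V discusses the assumptions, and Section VI concludes. The proofs are in the appendices.

**Notations:** $|\cdot|$ is the Euclidean norm and $\nabla$ denotes a Jacobian. $B(z,\rho)$ is an open ball, $B_\rho=B(0,\rho)$, and $d\omega$ is the uniform probability measure on the unit sphere. Isometries may reverse orientation. For $\tau\in(0,\infty]$, the capped root mean square of a random vector $V$ is
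$$\|V\|_\tau=\big(\mathbb E\min\{|V|^2,\tau^2\}\big)^{1/2}.$$
It satisfies the triangle inequality. Positive constants $c,C$ may change from line to line.

## II. UNCALIBRATED RIGID BODY LOCALIZATION

### A. Measurement Model

The robot moves in a room $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. Its tags are at $X_1$ and $X_2=X_1+b\omega$, where the baseline $b$ is known and $|\omega|=1$. In the plane, the pose $(\theta,t)$ is given by $t=X_1$ and $\omega=(\cos\theta,\sin\theta)$.

Tag $i$ records a vector $Y_i\in\mathbb R^M$, for example its ranges to $M$ anchors. We call $(Y_1,Y_2)$ a *snapshot*. The training data are $n$ independent snapshots whose poses are not recorded. The task is to estimate the pose of a further independent snapshot.

### B. Assumptions

**Assumption 1.** The room is bounded and open, has diameter $L$, and is star-shaped with respect to every point of a ball $B_r$ with $r\ge10b$.

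**Assumption 2.** The pair $(X_1,\omega)$ takes values in $\{(x,\omega):x,\,x+b\omega\in\Omega\}$. On this set its density with respect to $dx\,d\omega$ lies between $1/(\kappa|\Omega|)$ and $\kappa/|\Omega|$.

**Assumption 3.** Given the pose, $Y_1$ and $Y_2$ are independent, and $Y_i\sim P_{X_i}$ for one probability kernel $x\mapsto P_x$.

The room, the density and the kernel are all unknown. Theorem 1 uses only these assumptions. The efficiency results use one more.

**Assumption 4.** We have $d=2$, the unit of length is $b=1$, and
$$Y_i=\Psi(X_i)+\sigma\xi_i,\qquad \xi_i\sim\mathcal N(0,I_M).\tag{1}$$
The unknown Borel map $\Psi$ belongs to the class $\mathcal P$ defined by two conditions.

- For all $x,x'\in\Omega$, $|\Psi(x)-\Psi(x')|\ge c_0|x-x'|$.
- On every disc in $\Omega\setminus\Gamma$, the derivatives of $\Psi$ of orders $1,\dots,m$ are bounded by $C_0$, and those of order $m$ are $(\beta-m)$-Hölder with constant $C_0$.

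Here $\beta\ge2$, $m=\lceil\beta\rceil-1$, and $\Gamma$ is a finite union of compact curves of finite length. The estimator knows $\sigma$ and $\beta$.

Limits are taken as $\sigma\to0$. The room, the pose density and the class $\mathcal P$ are fixed, while $n$ and $\Psi\in\mathcal P$ may vary with $\sigma$.

**Example 1.** Let $\Psi_j(x)=(|x-a_j|^2+\Delta h_j^2)^{1/2}+f_j(x)$, with unknown anchors $a_j$, height differences $\Delta h_j\ne0$ and biases $f_j$. Differences of squared unbiased ranges are affine in $x$. Three non-collinear anchors therefore give the first condition, and it survives smooth biases with small Lipschitz constants. Jumps across shadow boundaries $\Gamma$ are allowed as long as that condition holds. Averaging $T$ repeated ranges gives $\sigma\propto T^{-1/2}$, the repeated-ranging regime of [1].

### C. The Calibrated Benchmark

Under Assumption 4, define
$$J=(\nabla\Psi^\top\nabla\Psi)^{-1}\nabla\Psi^\top,\quad \Sigma=JJ^\top,\quad U_i=J(X_i)\xi_i,\quad Z=\omega^\top(U_2-U_1).$$
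Let $H$ be the Jacobian of $(\Psi(X_1),\Psi(X_2))$ with respect to $(\theta,t)$, and let $\xi=(\xi_1,\xi_2)$. When $\Psi$ is known, the Cramér-Rao lower bound is $\mathrm{CRLB}=\sigma^2(H^\top H)^{-1}$.

By the first condition on $\Psi$, the ML estimate is within $O_p(\sigma)$ of the truth. With probability tending to one, $\Psi$ is affine up to $O_p(\sigma^2)$ on that neighborhood. Hence
$$(\hat\theta,\hat t)_{\rm ML}-(\theta,t)=\sigma(H^\top H)^{-1}H^\top\xi+o_p(\sigma).\tag{2}$$

Without surveyed anchors, the global frame is unobservable. An isometry acts on a pose by moving its two tags.

**Definition 1.** An estimator is *efficient up to the frame* if $g^{-1}(\hat\theta,\hat t)$ has the expansion (2) for some isometry $g$. The isometry may depend on $\Psi$ and the training data, but not on the new snapshot.

### D. Baseline Loss Formulation

A *localizer* is any measurable map $\varphi:\mathbb R^M\to\mathbb R^d$. Its baseline residual and baseline loss are
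$$e=|\varphi(Y_2)-\varphi(Y_1)|-b,\qquad \varepsilon_\tau(\varphi)=\|e\|_\tau.$$
The residual can be computed without knowing the pose.

## III. AN EFFICIENT SELF-CALIBRATED POSE ESTIMATOR

The estimator rests on two theorems. The first shows that the baseline loss controls the true error.

**Theorem 1.** Let $d\in\{2,3\}$ and let Assumptions 1–3 hold. There are constants $c,C$, depending only on $\kappa$ and on $(\Omega,B_r)$ up to dilation, with the following property. Let $\varphi$ be any localizer, $\tau\in(0,\infty]$, and $\varepsilon=\varepsilon_\tau(\varphi)$.

(i) There is an isometry $g$ such that
$$\|\varphi(Y_i)-g(X_i)\|_\tau\le C(L/b)^{3/2}\varepsilon,\qquad i=1,2.$$

(ii) If $\varepsilon\le c(b/L)^{d/2}\min\{b,\tau\}$, there is an isometry $g$, with linear part $Q$, such that
$$\|\varphi(Y_i)-g(X_i)\|_\tau\le C(L/b)\,\varepsilon,\qquad \|\varphi(Y_2)-\varphi(Y_1)-Q(X_2-X_1)\|_\tau\le C\varepsilon.$$

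The exponents $3/2$ and $1$ cannot be lowered.

The proof is given in Appendices A and B.

**Remark 1.** Conversely, $\varepsilon\le\sum_i\|\varphi(Y_i)-g(X_i)\|_\tau$ for every isometry $g$. So in any family of localizers, neural networks included, a minimizer of the baseline loss has true error within a factor $C(L/b)^{3/2}$ of the best member. The last bound in (ii) controls the heading, with a constant independent of room size.

**Remark 2.** Let $\hat\varepsilon$ be the empirical loss of a fixed localizer on $n$ fresh snapshots, with $\tau<\infty$. The multiplicative Chernoff bound gives $\varepsilon\le\hat\varepsilon+\tau\sqrt{2\log(1/\alpha)/n}$ with probability at least $1-\alpha$. Theorem 1 thus bounds the true error by an observable quantity, however the localizer was obtained.

The second theorem removes the constant factor. A calibrated ML localizer has error $\sigma U_i$ and residual $\sigma Z$, to first order. A localizer that matches its loss must reproduce its output.

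**Theorem 2.** Let Assumptions 1–4 hold and let $K=K_\sigma\to\infty$. Suppose that localizers $\varphi=\varphi_\sigma$ satisfy
$$\varepsilon_{K\sigma}(\varphi)^2\le\sigma^2\big(\mathbb EZ^2+o(1)\big).\tag{3}$$
Then there are isometries $g=g_\sigma$ such that
$$g^{-1}\varphi(Y_i)=X_i+\sigma U_i+o_p(\sigma),\qquad i=1,2.\tag{4}$$

The proof is given in Appendix C. Since (4) implies $e/\sigma=Z+o_p(1)$, no sequence of localizers has an asymptotically smaller loss than (3).

### A. Baseline Least Squares Localizer

Set
$$\nu=\min\{n\sigma^{2/\beta},\log(1/\sigma)\},\qquad h=\sigma^{1/\beta}\nu^{-1/4},\qquad K=\nu^{1/16}.$$
Partition $\mathbb R^M$ into a grid of cubes of side $h$. Let $\mathcal F$ consist of the localizers that are polynomials of degree at most $m$ on each cube. Let $\hat\varphi$ solve the following problem to within $\sigma^2/\nu$:
$$\textbf{(BLS)}\qquad\min_{\varphi\in\mathcal F}\ \frac1n\sum_{l=1}^n\min\Big\{\big(|\varphi(Y_2^{(l)})-\varphi(Y_1^{(l)})|-1\big)^2,\ K^2\sigma^2\Big\}.\tag{5}$$
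Only cubes containing training data enter (5). On the others we set $\hat\varphi=0$.

### B. One Correction Step

For a new snapshot, compute
$$z_i=\hat\varphi(Y_i),\quad\hat\Sigma_i=\nabla\hat\varphi(Y_i)\nabla\hat\varphi(Y_i)^\top,\quad\hat\omega=\frac{z_2-z_1}{|z_2-z_1|},\quad e=|z_2-z_1|-1.$$
As in the two-step scheme of [1], we finish with one linearized weighted least squares step. Here it enforces the known baseline:
$$\hat x_1=z_1+\frac{e\,\hat\Sigma_1\hat\omega}{\hat\omega^\top(\hat\Sigma_1+\hat\Sigma_2)\hat\omega},\qquad \hat x_2=z_2-\frac{e\,\hat\Sigma_2\hat\omega}{\hat\omega^\top(\hat\Sigma_1+\hat\Sigma_2)\hat\omega}.\tag{6}$$
If a denominator vanishes, any pose may be returned.

**Algorithm 1 (GN-BLS).**

*Input:* $n$ unlabeled snapshots, the baseline, $\sigma$ and $\beta$.

1. Offline, compute $\hat\varphi$ from (5).
2. For each new snapshot, evaluate $z_i$ and $\hat\Sigma_i$.
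3. Apply (6).
4. Return $\hat t=\hat x_1$ and $\hat\theta=\arg(\hat x_2-\hat x_1)$.

## IV. STATISTICAL EFFICIENCY ANALYSIS

**Theorem 3.** Let Assumptions 1–4 hold and let $n\sigma^{2/\beta}\to\infty$. Then **GN-BLS** is efficient up to the frame, along every sequence $\Psi\in\mathcal P$. In particular,
$$g^{-1}(\hat\theta,\hat t)-(\hat\theta,\hat t)_{\rm ML}=o_p(\sigma),\qquad \mathrm{CRLB}^{-1/2}\big(g^{-1}(\hat\theta,\hat t)-(\theta,t)\big)\xrightarrow{D}\mathcal N(0,I_3).$$
Both the ML estimate and the CRLB are those of an observer who knows $\Psi$.

**Theorem 4.** Let Assumptions 1–4 hold. Suppose that $\mathcal P$ contains a map $\Psi_0$ that is smooth near $\overline\Omega$ and satisfies the defining bounds with strictly better constants. If $n\sigma^{2/\beta}$ stays bounded, no estimator is efficient up to the frame along every sequence $\Psi\in\mathcal P$. This holds even if the estimator is given the exact pose of every training snapshot.

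The proofs are given in Appendices D and E.

**Remark 3.** With $T$ repeated ranges per snapshot, the threshold is $n/T^{1/\beta}\to\infty$. Motion capture of the training poses does not lower it.

## V. DISCUSSIONS

Theorem 1 fails if any part of Assumption 3 is dropped. Take $\varphi$ to be the identity. The baseline loss vanishes for $Y_i=X_i+v$, whether $v$ is a noise shared by the tags or a function of the heading. It also vanishes for unequal tags that always report two fixed points at distance $b$. Our results therefore cover the position-dependent bias reported in [1], but not a bias that depends on orientation.

We have not computed the constants in Theorem 1. Theorems 2 and 3 assert convergence in probability for a random pose, not uniformly over the room. The online steps of Algorithm 1 are in closed form, but problem (5) is nonconvex. We report no experiments.

## VI. CONCLUSION AND FUTURE WORK

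Under Assumptions 1–3, one known length controls the error of every localizer up to an isometry. In the planar small-noise model, it also replaces the anchor survey and the bias calibration, with no first-order loss of accuracy and at the sample threshold of supervised calibration. Natural next questions are a provably fast solver for (5) and the treatment of structured antenna patterns.

## APPENDIX A: TWO LEMMAS

In Appendices A and B we scale to $b=1$. Until the last step of Appendix B, $\tau$ is finite. Write $\langle a\rangle=\min\{|a|,\tau\}$. This function is subadditive, and $\langle Ca\rangle\le C\langle a\rangle$ for $C\ge1$. Write $\Delta_vF(x)=F(x+v)-F(x)$.

We use three published results.

- **Whitney's inequality** [15]. Let $B$ be a ball, $t>0$, $q\in\{2,\infty\}$ and $F\in L^q(B)$. Some polynomial $P$ of degree at most two satisfies $\|F-P\|_{L^q(B)}\le C(B,t)\sup_{|v|\le t}\|\Delta_v^3F\|_{L^q(B\cap(B-3v))}$.
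- **Geometric rigidity** [11]. On a bounded connected Lipschitz domain, every $G\in H^1$ satisfies $\min_{Q\in SO(d)}\|\nabla G-Q\|_{L^2}\le C\|\operatorname{dist}(\nabla G,SO(d))\|_{L^2}$. The constant is invariant under dilation.
- **Remez's inequality** [16]. On a fixed ball, the coefficients of a polynomial of bounded degree are at most $C_\eta$ times its supremum over any subset of measure at least $\eta$.

We also use an elementary fact. Let $P$ be a polynomial of bounded degree on a fixed ball, or a quadratic form on the unit sphere, and let $\|P\|$ be the norm of its coefficients. By equivalence of norms, $|P|\ge c\|P\|$ on a set of measure at least $c$. Therefore
$$\int\langle P\rangle^2\le a^2\le c\tau^2\quad\Longrightarrow\quad\|P\|\le Ca.\tag{7}$$

**Lemma 1.** Let $d\in\{2,3\}$. There is a finite set $S\subset\overline{B_4}$ containing $0$ and $\pm e_1$ such that every map $f:S\to\mathbb R^d$ satisfies
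$$|f(e_1)+f(-e_1)-2f(0)|\le C\delta,\qquad \delta=\max_{p,q\in S,\ |p-q|=1}\big||f(p)-f(q)|-1\big|.$$

*Proof.* The left side is at most $2+2\delta$, so we may assume that $\delta$ is small. The set $S$ consists of all points used below.

Let $\lambda=\sqrt{2(d+1)/d}$ and $|p-q|=\lambda$. There are points $v_1,\dots,v_d$ at unit distance from each other and from $p$ and $q$. The Gram matrices of the two image simplices are correct up to $O(\delta)$. So $f(p)$ and $f(q)$ each lie within $O(\delta)$ of one of the two points at height $\pm\lambda/2$ over the centroid of the $f(v_j)$. Thus $|f(p)-f(q)|$ is either $O(\delta)$ or $\lambda+O(\delta)$.

Add a point $q'$ with $|p-q'|=\lambda$ and $|q-q'|=1$, together with its simplex. The first alternative would give $|f(p)-f(q')|=1+O(\delta)$, which contradicts the same dichotomy for $q'$. Hence
$$|f(p)-f(q)|=\lambda+O(\delta),\qquad f(p)+f(q)=\tfrac2d\textstyle\sum_jf(v_j)+O(\delta).\tag{8}$$

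For $d=2$, use complex notation and put $\zeta=e^{i\pi/3}$. By (8),
$$f(1)+f(\zeta^2)=f(0)+f(\zeta)+O(\delta),\qquad f(-1)+f(\zeta)=f(0)+f(\zeta^2)+O(\delta).$$
Adding these proves the claim.

For $d=3$, first suppose $1\le|p-q|\le2$. Add a point at distance $1$ from $p$ and $\lambda$ from $q$. Then (8) gives
$$|f(p)-f(q)|\ge\lambda-1-O(\delta)>1/2.\tag{9}$$

If $|p-q|=\sqrt2$, complete the pair to a regular octahedron with unit edges. Write the images of its three opposite pairs as $w_j\pm a_j$. By (9), $|a_j|>1/4$. For $j\ne k$, the four equations $|w_j-w_k\pm a_j\pm a_k|^2=1+O(\delta)$ give
$$a_j^\top a_k=O(\delta),\quad(w_j-w_k)^\top a_j=O(\delta),\quad|w_j-w_k|^2+|a_j|^2+|a_k|^2=1+O(\delta).$$
The $a_j$ form a nearly orthogonal basis. Each $w_j-w_k$ has inner product $O(\delta)$ with all three of them, as one sees by writing it as $(w_j-w_l)-(w_k-w_l)$. So $w_j-w_k=O(\delta)$ and $|a_j|^2=1/2+O(\delta)$. The distance $\sqrt2$ is thus preserved up to $O(\delta)$.

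Apply this to the pairs at distance $\sqrt2$ among $\pm e_1,e_2,e_3$. Both vectors $f(\pm e_1)-f(0)$ are then within $O(\delta)$ of a unit normal to the plane spanned by $f(e_2)-f(0)$ and $f(e_3)-f(0)$. By (9), these normals are opposite, which proves the claim.

The octahedra lie in $\overline{B_2}$, the points added for (9) in $\overline{B_3}$, and those added for (8) in $\overline{B_4}$. ∎

**Lemma 2.** Let $f:B_5\to\mathbb R$ be measurable, and put
$$A^2=\int_{B_2}\int_{B_1}\langle\Delta_u^3f(x)\rangle^2\,du\,dx.$$
Some polynomial $P$ of degree at most two satisfies $\int_{B_{5/4}}\langle f-P\rangle^2\le CA^2$, with $C$ independent of $\tau$.

*Proof.* We adapt the self-correction argument of [14]. We may assume that $\delta=A^2/\tau^2$ is small, since otherwise $P=0$ works. Let $(c_0,\dots,c_3)=(-1,3,-3,1)$, and define the prediction
$$p(x,u)=\sum_{j=1}^3c_jf(x+ju)=f(x)+\Delta_u^3f(x).$$
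Exchanging the order of summation gives two identities:
$$p(x,u)-p(x,w)=\sum_{j=1}^3c_j\big(\Delta_u^3f(x+jw)-\Delta_w^3f(x+ju)\big),\tag{10}$$
$$\sum_{i=0}^3c_i\,p(x+iv,u+iw)=\sum_{j=1}^3c_j\,\Delta^3_{v+jw}f(x+ju).\tag{11}$$

Put $t=1/100$. Fix $x\in B_{3/2}$, and let $u,w$ be independent and uniform on $B_t$. In each third difference in (10), the base point and the step have a bounded joint density. So $|p(x,u)-p(x,w)|\le14\tau$ except with probability $C\delta$. Let $\mu(x)$ be the smallest median of $p(x,u)$. By symmetrization,
$$\mathbb P\big(|p(x,u)-\mu(x)|>14\tau\big)\le C\delta\qquad\text{for every }x\in B_{3/2}.\tag{12}$$
The function $\mu$ is measurable. It is also bounded, because $f$ is bounded outside a set of arbitrarily small measure.

Now fix $|v|\le t$ with $x,x+3v\in B_{3/2}$, and take $u,w$ uniform on $B_{t/4}$. Except with probability $C\delta<1$, each prediction in (11) is within $14\tau$ of $\mu(x+iv)$, and each difference on the right is at most $\tau$. Hence $|\Delta_v^3\mu(x)|\le C\tau$. Whitney's inequality gives a quadratic $P_0$ with $|\mu-P_0|\le C\tau$ almost everywhere on $B_{3/2}$.

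Call $x$ bad if $|f(x)-\mu(x)|>15\tau$. By (12), a bad $x$ has $|\Delta_u^3f(x)|>\tau$ for at least half of all $u\in B_t$. The bad set therefore has measure at most $C\delta$.

On $B_{3/2}$, let $F=0$ at bad points and $F=f-P_0$ elsewhere. Then $|F|\le C\tau$. If none of the four nodes of $\Delta_u^3F(x)$ is bad, this difference is at most $C\langle\Delta_u^3f(x)\rangle$. Consequently
$$\iint|\Delta_u^3F(x)|^2\le CA^2+C\tau^2\delta\le CA^2,$$
where the integral is over the $(x,u)$ whose nodes lie in $B_{3/2}$.

Identity (11), applied to $F$, reads
$$\Delta_v^3F(x)=\sum_{j=1}^3c_j\Delta^3_{v+jw}F(x+ju)-\sum_{i=0}^3c_i\Delta^3_{u+iw}F(x+iv).$$
Squaring and averaging over $u,w\in B_{t/4}$ gives $\|\Delta_v^3F\|_{L^2(B_{5/4})}\le CA$ for every $|v|\le t$. Whitney's inequality gives a quadratic $P_1$ with $\|F-P_1\|_{L^2(B_{5/4})}\le CA$. Take $P=P_0+P_1$. The bad set contributes at most $C\tau^2\delta=CA^2$. ∎

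## APPENDIX B: PROOF OF THEOREM 1

Write $f(x)$ for the random vector $\varphi(Y)$ with $Y\sim P_x$. Realize it as a jointly measurable function of $x$ and a uniform random seed. Distinct points in a formula receive independent seeds, and $\mathbb E$ averages over the seeds. Put
$$\mathcal E=\iint_{x,\,x+\omega\in\Omega}\mathbb E\big\langle|f(x+\omega)-f(x)|-1\big\rangle^2\,d\omega\,dx\ \le\ \kappa|\Omega|\varepsilon^2.$$
Let $\mathcal E_z$ be the same integral restricted to $x\in B(z,9)$.

If $\mathcal E>c\tau^2$, then $\tau\le CL^{d/2}\varepsilon\le CL^{3/2}\varepsilon$, and (i) is trivial. We may therefore assume $\mathcal E\le c\tau^2$. Under the hypothesis of (ii), we have $\mathcal E\le c\min\{1,\tau^2\}$.

**Step 1: local rigidity.** We claim that if $B(z,9)\subset\Omega$, then some isometry $g_z$ satisfies
$$\int_{B(z,5/4)}\mathbb E\langle f-g_z\rangle^2\le C\mathcal E_z.\tag{13}$$

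Translate so that $z=0$. Apply Lemma 1 to $x+RS$, and integrate over $x\in B_5$ and uniform $R\in SO(d)$. Each unit pair of $S$ contributes at most $\mathcal E_z$, so
$$\int_{B_5}\int\mathbb E\langle f(x+\omega)+f(x-\omega)-2f(x)\rangle^2\,d\omega\,dx\le C\mathcal E_z.\tag{14}$$
The same holds with an independent copy $f'(x)$ at the center. Subtracting gives $\int_{B_5}\mathbb E\langle f-f'\rangle^2\le C\mathcal E_z$. By Fubini's theorem, some fixed seed yields a deterministic map $f_0$ with $\int_{B_5}\mathbb E\langle f-f_0\rangle^2\le C\mathcal E_z$. Thus (14) holds for $f_0$, on triples contained in $B_5$.

Let $u=\omega+\omega'$, where $\omega,\omega'$ are independent uniform unit vectors. The density of $u$ is $(\pi^2|u|\sqrt{4-|u|^2})^{-1}$ for $d=2$ and $(8\pi|u|)^{-1}$ for $d=3$. Both are bounded below on $B_1$.

We have $\Delta_u=\Delta_\omega+T_\omega\Delta_{\omega'}$, where $T_\omega$ is translation. Every term in the cube of this operator contains $\Delta_\omega^2$ or $\Delta_{\omega'}^2$. Its nodes are $x+(i-l)\omega+lu$ with $0\le l\le i\le3$, and these lie in $B_5$ when $x\in B_2$ and $|u|<1$. Hence
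$$\int_{B_2}\int_{B_1}\langle\Delta_u^3f_0(x)\rangle^2\,du\,dx\le C\mathcal E_z.$$
Lemma 2, applied to each coordinate, gives a quadratic map $P$ with $\int_{B_{5/4}}\mathbb E\langle f-P\rangle^2\le C\mathcal E_z$.

Let $P_2$ be the homogeneous quadratic part of $P$. Inequality (14) on $B_{1/4}$ gives $\int\langle2P_2(\omega)\rangle^2d\omega\le C\mathcal E_z$. By (7), we may discard $P_2$. Let $A$ be the linear part of what remains. The definition of $\mathcal E_z$ gives
$$\int\langle|A\omega|-1\rangle^2d\omega\le C\mathcal E_z.$$

Put $s=\max_\omega\big||A\omega|-1\big|$, which is the operator-norm distance from $A$ to $O(d)$. On a set of directions of measure at least $c$,
$$\big||A\omega|-1\big|=\frac{|\omega^\top(A^\top A-I)\omega|}{|A\omega|+1}\ge c\,\frac{\|A^\top A-I\|}{\|A\|+1}\ge\frac{cs}{3}.$$
The last inequality follows by treating $\|A\|\le2$ and $\|A\|>2$ separately. Since $\mathcal E_z\le c\tau^2$, we get $s^2\le C\mathcal E_z$, and (13) follows.

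**Step 2: the interior.** Put $s_*=1-9/r\ge1/10$ and $\Omega'=s_*\Omega$. By Assumption 1, $\Omega'$ is a Lipschitz domain, and $B(z,9)\subset\Omega$ for every $z\in\Omega'$.

Choose a maximal $1/4$-separated set $\{z_k\}\subset\Omega'$. Let $g_k$ be the isometries from (13), with linear parts $Q_k$, and write $\mathcal E_k=\mathcal E_{z_k}$. Then $\sum_k\mathcal E_k\le C\mathcal E$. Call $k$ and $l$ neighbors if $|z_k-z_l|\le1$. For neighbors, the balls in (13) share a ball of radius $3/4$, so (7) gives
$$\sup_{B(z_k,2)}|g_k-g_l|^2+\|Q_k-Q_l\|^2\le C(\mathcal E_k+\mathcal E_l).\tag{15}$$

Take a partition of unity $\chi_k$ on $\Omega'$, subordinate to the balls $B(z_k,1/2)$ and with bounded gradients. Put $G=\sum_k\chi_kg_k$. On $B(z_k,1/2)\cap\Omega'$, inequality (15) bounds $|G-g_k|^2+\|\nabla G-Q_k\|^2$ by $C\sum_l\mathcal E_l$, summed over the neighbors $l$ of $k$. Therefore
$$\int_{\Omega'}\mathbb E\langle f-G\rangle^2+\int_{\Omega'}\operatorname{dist}^2(\nabla G,O(d))\le C\mathcal E.\tag{16}$$

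It remains to select an orientation. Call $k$ mixed if it has a neighbor $l$ with $\det Q_l\ne\det Q_k$. Then $\|Q_k-Q_l\|\ge2$, so by (15) at most $C\mathcal E$ indices are mixed.

The function $\rho=\sum_k\chi_k\det Q_k$ equals $\det Q_k$ on $B(z_k,1/2)\cap\Omega'$ whenever $k$ is not mixed. Hence $\int|\nabla\rho|\le C\mathcal E$. The $L^1$ Poincaré inequality gives $\int|\rho-\bar\rho|\le CL\mathcal E$, where $\bar\rho$ is the mean. After composing $f$ with a reflection, we may assume $\bar\rho\ge0$. Then the set $\{\rho=-1\}$ and the mixed balls together have measure at most $CL\mathcal E$. In case (ii) no index is mixed, so $\rho\equiv1$ by connectedness.

Put $\Lambda=\sqrt L$ in case (i) and $\Lambda=1$ in case (ii). We have shown that $\int_{\Omega'}\operatorname{dist}^2(\nabla G,SO(d))\le C\Lambda^2\mathcal E$. Geometric rigidity and the Poincaré inequality give an isometry $g$, with linear part $Q$, such that $V=G-g$ satisfies
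$$\int|\nabla V|^2+L^{-2}\int|V|^2\le C\Lambda^2\mathcal E.\tag{17}$$
By Sobolev extension and scaling, $V$ extends to $\mathbb R^d$ with (17) still valid.

**Step 3: the boundary layer.** Put $w=f-g-V$ on $\Omega$. We claim that
$$\int_\Omega\mathbb E\langle w\rangle^2\le C\Lambda^2\mathcal E.\tag{18}$$
On $\Omega'$ this follows from (16).

For every spherical cap $\Theta$ of a fixed radius and every vector $a$,
$$\int_\Theta\big\langle|\omega-a|-1\big\rangle^2d\omega\ge c\langle a\rangle^2.\tag{19}$$
Indeed, if $|a|\ge3$, then $|\omega-a|-1\ge|a|/3$. If $0<|a|<3$, then
$$\big||\omega-a|-1\big|\ge\frac{|a|}5\,\Big||a|-2\omega^\top a/|a|\Big|.$$
The last factor is smaller than $\eta$ only on a set of measure $O(\sqrt\eta)$, which proves (19).

For $y=x+\omega\in\Omega$, the triangle inequality gives
$$\big||Q\omega-w(x)|-1\big|\le\big||f(y)-f(x)|-1\big|+|V(y)-V(x)|+|w(y)|.\tag{20}$$

Let $x\in s\Omega\setminus\Omega'$ with $s_*\le s\le1$, and put $\mu=1/|x|\in[1/L,1]$. Since $s\Omega$ is star-shaped with respect to $B_{sr}$,
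$$B\big((1-\mu)x,\ \mu sr/2\big)\subset(1-\mu/2)s\Omega.$$
So all directions with $\big|\omega+x/|x|\big|<r/(20L)$ lead from $x$ into $qs\Omega$, where $q=1-1/(2L)$.

Let $I_j$ be the integral of $\mathbb E\langle w\rangle^2$ over $\max\{q^j,s_*\}\Omega$. Combine (19) and (20), and use $\int|V(x+\omega)-V(x)|^2dx\le\int|\nabla V|^2$. This gives
$$I_j\le C\big(I_{j+1}+\Lambda^2\mathcal E\big).$$
After at most $180L/r+1$ steps we have $q^j\le s_*$. This number depends only on the shape of the room, so (18) follows.

**Step 4: conclusion.** We have $f-g=w+V$ and
$$f(x+\omega)-f(x)-Q\omega=\Delta_\omega w(x)+\Delta_\omega V(x).$$
By (17), (18) and the upper density bound, the position error is at most $CL\Lambda\varepsilon$. The error of the baseline vector is at most $C\Lambda\varepsilon$. This proves (i) and (ii) for finite $\tau$.

For $\tau=\infty$, apply the result with finite caps tending to infinity. The capped errors stay bounded, so the isometries stay bounded. Pass to a convergent subsequence and use Fatou's lemma.

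For sharpness, take $Y_i=X_i$ and $\tau=\infty$. The fold that replaces the first coordinate by its absolute value has $\varepsilon\le CL^{-1/2}$, and its error is at least $cL$ for every isometry. The dilation $x\mapsto(1+\varepsilon)x$ has loss $\varepsilon$ and error at least $cL\varepsilon$. ∎

## APPENDIX C: PROOF OF THEOREM 2

By Theorem 1(i), after composing $\varphi$ with an isometry we have $\|\varphi(Y_i)-X_i\|_{K\sigma}\le C\sigma$. Define
$$W(x,y)=\frac{\varphi(y)-x-J(x)(y-\Psi(x))}{\sigma},\qquad W_i=W(X_i,Y_i),\qquad D=\omega^\top(W_2-W_1).$$
Then $\varphi(Y_i)=X_i+\sigma U_i+\sigma W_i$ and $\|W_i\|_K\le C$. Since $K\to\infty$, we have $W_i=O_p(1)$, and so
$$e/\sigma=Z+D+o_p(1).\tag{21}$$
For fixed $N$, let $W^N$ be the projection of $W$ onto the closed ball of radius $N$, and define $D^N$ accordingly. Once $K\ge N$, we have $\mathbb E(D^N)^2\le C$, with $C$ independent of $N$.

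**Step 1: orthogonality.** We show that $\mathbb E[ZD^N]\to0$. The terms pairing $U_i$ with $W_j^N$ for $i\ne j$ vanish by conditional independence. Each remaining term has the form
$$\int_\Omega\mathbb E\big[(W_i^N)^\top A_i(x)J(x)\xi_i\mid X_i=x\big]\,dx.\tag{22}$$
Here $A_i(x)$ is the density of $X_i$ times $\mathbb E[\omega\omega^\top\mid X_i=x]$. It is bounded and does not depend on $\sigma$.

Replace $A_i$ by a smooth $\tilde A$ with compact support in $\Omega\setminus\Gamma$. This changes (22) by at most $CN\|A_i-\tilde A\|_{L^1}$, which can be made arbitrarily small. Let $\gamma(x,y)$ be the density of $Y_i$ given $X_i=x$. Since $J\xi_i\,\gamma=\sigma\Sigma\,\nabla_x\gamma$, the modified term equals
$$\sigma\iint W^N(x,y)^\top\tilde A(x)\Sigma(x)\nabla_x\gamma(x,y)\,dx\,dy.$$

We integrate by parts in $x$ with $y$ fixed, as in the proof of the van Trees inequality [17]. This needs no regularity of $\varphi$. Because $\beta\ge2$, the matrices $J$ and $\Sigma$ are locally Lipschitz with uniform constants. Because $J\nabla\Psi=I$, the terms of order $1/\sigma$ in the $x$-derivative of $W$ cancel, leaving
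$$|\nabla_xW^N|\le|\nabla_xW|\le C|y-\Psi(x)|/\sigma.$$
The right side has bounded expectation. The modified term is therefore $O(\sigma)$, for fixed $N$ and $\tilde A$.

**Step 2: $D=o_p(1)$.** Let $\mathcal A$ be the event $\{|W_1|,|W_2|\le N\}$. Then $\mathbb P(\mathcal A^c)\le C/N^2$. As $Z$ has a bounded fourth moment, $\mathbb E[Z^2;\mathcal A^c]\le C/N$.

On $\mathcal A$, the variables $(Z+D)^2$ are uniformly integrable. Thus (3) and (21) give $\mathbb E[(Z+D)^2;\mathcal A]\le\mathbb EZ^2+o(1)$. Expanding, and using $D=D^N$ on $\mathcal A$,
$$\mathbb E[D^2;\mathcal A]\le\mathbb E[Z^2;\mathcal A^c]-2\,\mathbb E[ZD^N]+2\,\mathbb E[ZD^N;\mathcal A^c]+o(1)\le CN^{-1/2}+o(1).$$
The last step uses Step 1 and the Cauchy-Schwarz inequality. Letting $N\to\infty$ proves $D=o_p(1)$.

**Step 3: a second use of rigidity.** Consider an auxiliary sensor whose tag $i$ reports $X_i+\sigma W_i$. It satisfies Assumption 3. With the identity localizer, its residual is $\sigma D+O_p(\sigma^2)=o_p(\sigma)$. Its loss with cap $\tau=\sigma$ is therefore $o(\sigma)$. Theorem 1(i) gives an isometry $g$ with
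$$X_i+\sigma W_i=g(X_i)+o_p(\sigma).$$
Since $W_i=O_p(1)$ and $X_i$ has a fixed density, the affine map $g-\mathrm{id}$ has coefficients $O(\sigma)$. Hence
$$\varphi(Y_i)=g(X_i)+\sigma U_i+o_p(\sigma)=g(X_i+\sigma U_i)+o_p(\sigma).\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 3

We have $\nu\to\infty$. The parameters satisfy $h^\beta=o(\sigma)$, $\sigma/h=O(\sigma^{1/3})$, $K^2h\to0$ and $nh^2\ge\nu^{1/2}$.

**Step 1: a good localizer in $\mathcal F$.** Fix $C_1>1+(2+\sqrt M)/c_0$. Call a position regular if its distance from $\Gamma\cup\partial\Omega$ exceeds $C_1h$. Call an observation $Y=\Psi(X)+\sigma\xi$ regular if $X$ is regular and $\sigma|\xi|\le h$. An observation is irregular with probability $O(h)$.

Call a cube active if it lies within distance $h$ of $\Psi(x_0)$ for some regular $x_0$. The regular positions are covered by $O(h^{-2})$ discs of radius $h$ on which $\Psi$ is Lipschitz. So there are $O(h^{-2})$ active cubes.

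Fix an active cube and such a point $x_0$. By the first condition on $\Psi$, every regular observation in this cube has $X\in B(x_0,C_1h)\subset\Omega\setminus\Gamma$. Let $\Pi$ be the Taylor polynomial of $\Psi$ of degree $m$ at $x_0$, and let $J_0=J(x_0)$.

The map $J_0\Pi$ has derivative $I$ at $x_0$. It therefore has a smooth inverse $F$ on a neighborhood of fixed size, with uniformly bounded derivatives. On the cube, let $\varphi^*$ be the Taylor polynomial of degree $m$ of $y\mapsto F(J_0y)$ at $\Psi(x_0)$. Set $\varphi^*=0$ on inactive cubes.

A regular observation satisfies $J_0Y=J_0\Pi(X)+\sigma J_0\xi+O(h^\beta)$. Also $\nabla F=I+O(h)$ at the relevant points, and $J_0=J(X)+O(h)$. Thus
$$\varphi^*(Y)=X+\sigma J(X)\xi+O(h^\beta+h\sigma|\xi|).$$
Irregular observations contribute $O(K^2\sigma^2h)=o(\sigma^2)$ to the squared loss. Hence $\varphi^*$ satisfies (3).

**Step 2: uniform convergence.** Consider snapshots with both observations in active cubes. On these, a localizer in $\mathcal F$ is described by $p=O(h^{-2})$ coefficients. For a fixed snapshot and threshold $u$, the condition $e^2>u$ is a Boolean combination of two quadratic inequalities in the coefficients.

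By Warren's bound on sign patterns, such events form a class of VC dimension $O(p)$ [18]. For a class of VC dimension $v$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/n}$ [19]. Integrating over $0\le u\le K^2\sigma^2$ bounds the expected uniform error of this part of the objective by
$$CK^2\sigma^2\sqrt{p/n}=O(\sigma^2\nu^{-1/8}).$$

The other snapshots add at most $O(K^2\sigma^2h)$ to the true objective and $O_p(K^2\sigma^2h)$ to the empirical one. Comparing $\hat\varphi$ with $\varphi^*$ gives
$$\varepsilon_{K\sigma}(\hat\varphi)^2\le\sigma^2\big(\mathbb EZ^2+o_p(1)\big).$$
So (3) holds, with a deterministic $o(1)$, on training sets of probability tending to one. Theorem 2 holds for every sequence of such localizers, and hence uniformly over them. We obtain (4) for $\hat\varphi$, with an isometry $g$ that depends on the training data. Let $Q$ be its linear part.

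**Step 3: the weights.** Fix $N,\eta>0$, and condition on the training data and on $X_i=x$. For small $\sigma$, the grid cuts the ball $|\xi|\le N$ into at most $2^M$ pieces. On each piece,
$$\xi\mapsto\sigma^{-1}\big(g^{-1}\hat\varphi(\Psi(x)+\sigma\xi)-x\big)-J(x)\xi$$
is a polynomial of degree at most $m$. By (4), it tends to zero in Gaussian measure, outside a set of conditioning values of vanishing probability.

On every piece of Gaussian measure at least $\eta$, Remez's inequality shows that its gradient $Q^\top\nabla\hat\varphi-J(x)$ tends to zero uniformly. The other pieces have total measure at most $2^M\eta$. Letting $\eta\to0$ and $N\to\infty$ gives
$$Q^\top\hat\Sigma_iQ=\Sigma_i+o_p(1),\qquad\Sigma_i=\Sigma(X_i).$$

**Step 4: the correction.** Formula (6) commutes with isometries. We have $e=\sigma Z+o_p(\sigma)$ and $Q^\top\hat\omega=\omega+o_p(1)$. Hence $g^{-1}\hat x_i=X_i+\sigma\delta_i+o_p(\sigma)$, where
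$$\delta_1=U_1+\frac{Z\,\Sigma_1\omega}{\omega^\top(\Sigma_1+\Sigma_2)\omega},\qquad\delta_2=U_2-\frac{Z\,\Sigma_2\omega}{\omega^\top(\Sigma_1+\Sigma_2)\omega}.\tag{23}$$
These vectors minimize $\sum_i(\delta_i-U_i)^\top\Sigma_i^{-1}(\delta_i-U_i)$ subject to $\omega^\top(\delta_2-\delta_1)=0$. Up to a constant, this objective equals $\sum_i|\xi_i-\nabla\Psi(X_i)\delta_i|^2$. The constraint describes exactly the tag displacements produced by an infinitesimal change of pose. So the pose increment corresponding to (23) is $(H^\top H)^{-1}H^\top\xi$, which proves (2).

Given the pose, $(H^\top H)^{-1/2}H^\top\xi$ is standard normal. This gives the limit law. ∎

## APPENDIX E: PROOF OF THEOREM 4

We use the standard device of small perturbations with random signs [20]. Suppose that an estimator is efficient up to the frame along every sequence in $\mathcal P$. Its remainder is then $o_p(\sigma)$ uniformly over $\mathcal P$.

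Fix a disc $\mathcal D\subset B_{r/2}$ of diameter less than one, and put $\ell=\sigma^{1/\beta}$. Place order $\ell^{-2}$ disjoint discs $B(x_j,\ell)$ in $\mathcal D$. Let $\chi$ be smooth, supported in $B_1$, and equal to one on $B_{1/2}$. For signs $s=(s_j)$, define
$$\Psi_s(x)=\Psi_0\Big(x+a\sigma\sum_js_j\,\chi\big((x-x_j)/\ell\big)\,e_1\Big).$$
The difference $\Psi_s-\Psi_0$ has $\beta$-Hölder norm $O(a)$ and Lipschitz constant $O(\sigma/\ell)=o(1)$. So $\Psi_s\in\mathcal P$ for a small fixed $a>0$ and all small $\sigma$.

Draw $s$ uniformly and generate labeled training data from $\Psi_s$. Call a small disc empty if it contains no training tag. Each one is empty with probability at least $(1-C\ell^2)^n\ge c$, because $n\ell^2$ is bounded. Obtain $s'$ from $s$ by reversing the signs of all empty discs. Then $(s',\text{data})$ and $(s,\text{data})$ have the same law.

Generate the new snapshot from $\Psi_s$ with noise $\xi$. It is also a snapshot from $\Psi_{s'}$ at the same pose, with noise
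$$\xi_i'=\xi_i+\big(\Psi_s(X_i)-\Psi_{s'}(X_i)\big)/\sigma.$$
This Gaussian shift is bounded, so the likelihood ratio has a bounded second moment. An event of vanishing probability under one description thus has vanishing probability under the other. Both expansions of $\hat t$ therefore hold together:
$$g\big(X_1+\sigma\delta_1(\xi)\big)=g'\big(X_1+\sigma\delta_1(\xi')\big)+o_p(\sigma).\tag{24}$$
Here $g$ and $g'$ are independent of the new pose and of $\xi$. The linear map $\delta_1$ from (23) may be computed with $\Psi_0$, since $\nabla\Psi_s\to\nabla\Psi_0$ uniformly.

With probability bounded below, both new tags lie outside $\mathcal D$, and then $\xi'=\xi$. Restricted to this event, (24) forces the coefficients of the affine map $g-g'$ to be $o_p(\sigma)$. Returning to (24), we obtain
$$\delta_1(\xi'-\xi)=o_p(1).\tag{25}$$

Also with probability bounded below, $X_1$ lies in $B(x_j,\ell/2)$ for an empty disc. Then $X_2\notin\mathcal D$, so $\xi_2'=\xi_2$, while $\xi_1'-\xi_1=\pm2a\nabla\Psi_0(X_1)e_1+o(1)$. By (23),
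$$\delta_1(\xi'-\xi)=\pm2a\,v+o(1),\qquad v=e_1-\frac{(\omega^\top e_1)\,\Sigma_1\omega}{\omega^\top(\Sigma_1+\Sigma_2)\omega}.$$
The vector $v$ never vanishes. If $\omega^\top e_1=0$, it equals $e_1$. Otherwise
$$\omega^\top v=(\omega^\top e_1)\,\frac{\omega^\top\Sigma_2\omega}{\omega^\top(\Sigma_1+\Sigma_2)\omega}\ne0.$$
By compactness, $|v|$ is bounded below. This contradicts (25). ∎
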